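\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bi}{^{\theta\theta'}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\title{Convex Factorization Dimension and\\ Optimal Duality Gaps for the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

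\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Chancelier and De~Lara have shown that it is a convex lower semicontinuous
function of the $d$ components of the normalized vector. We ask how many
continuous functions of the vector are needed in such a convex factorization or,
equivalently, how many dual variables a one-sided linear conjugacy needs in order
to have no duality gap. We prove three theorems. First, $\ell_0$ needs exactly~$d$,
a nonconstant nondecreasing function of $\ell_0$ needs as many as it has values,
and the smallest duality gap in each lower dimension is explicit. Second, a
nondecreasing function of the support, whose longest strictly increasing chain
has $h\geq2$ terms, needs between $h$ and $2h-1$; all these numbers occur, and the
exact number can detect the planarity of a graph. Third, if equality is required
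only almost everywhere on each coordinate subspace, the number is exactly~$h$ for
locally Lipschitz functions, and it drops to $\min\{h,3\}$ under every weaker
modulus of continuity.
\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm} assigns to a vector of $\RR^d$ the number of its
nonzero entries. It is the basic criterion of sparse optimization, and more
general functions of the support play the same role for structured
sparsity~\cite{Bach}. These functions are piecewise constant and bounded, so that
their Fenchel biconjugates are constant and carry no information.

Chancelier and De~Lara have overcome this defect by changing the conjugacy.
In~\cite{CDL-hidden}, they studied \emph{one-sided linear} couplings
$\langle\theta(x),y\rangle$, of which the Capra couplings~\cite{CDL-capra} are the
case where $\theta$ divides a vector by its norm. In~\cite{CDL}, they proved, for a
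large class of norms, the \emph{convex factorization}
\begin{equation}\label{eq:factorization}
  \varphi\circ\ell_0=\cL\circ\theta ,
\end{equation}
where $\varphi$ is nondecreasing, $\theta$ is the normalization mapping, and $\cL$
is a proper convex lower semicontinuous (lsc) function on~$\RR^d$. They deduced
variational formulations, and observed that their size grows with~$d$. Related work
deals with functions of the support~\cite{CDL-support}, the rank~\cite{BCDP},
Capra-subdifferentials~\cite{LCD} and Capra-convex sets~\cite{CDLR}. In all these
uses of the Capra coupling, the dual variable has as many components as the primal
one.

In this paper, we ask whether this is necessary. We allow the inner
mapping~$\theta$ in~\eqref{eq:factorization} to be any continuous mapping from
$\RR^d\setminus\{0\}$ to~$\RR^m$, and we look for the smallest~$m$. Continuity is
what gives the question content, as otherwise one could take $\theta=\ell_0$ and
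$m=1$. To our knowledge, the question has not been considered. We show that the
dimension~$d$ of~\cite{CDL} is optimal exactly when $\varphi$ is strictly increasing
on $\{1,\dots,d\}$ (for $d\geq 2$), and we find the optimal dimension in all other
cases. We also determine what is lost in smaller dimension. For instance, a dual
bound within a factor~$2$ of~$\ell_0$ needs exactly $\lfloor\log_2(d+1)\rfloor$
dual variables ($d\geq3$). Finally, we examine whether the obstruction is caused by
exceptional vectors. The answer depends on regularity, with a sharp threshold:
almost everywhere on each coordinate subspace, $\ell_0$ is a convex lsc function of
three functions that are locally H\"older of every exponent below~$1$, whereas $d$
locally Lipschitz functions are needed.

Several tools are borrowed. The Borsuk--Ulam theorem is a classical source of lower
bounds on continuous parametrizations~\cite{DHM}, and lower bounds on a latent
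dimension are known for additive inner mappings~\cite{Wagstaff}. Here, $\theta$ has
no prescribed form and only has to determine one integer, which is the same at $x$
and at~$-x$. We therefore use a spherical form of the topological Radon
theorem~\cite{BB,Matousek}. Our upper bounds combine the large multiplier argument
of~\cite{CDL} with Lov\'asz extensions~\cite{Lovasz} and the moment curve. The bound
$2h-1$ and its sharpness are modeled on the embedding theory of simplicial
complexes~\cite{Matousek}. That regularity can govern almost everywhere statements
is a known theme in analog compression~\cite{WV}.

We proceed in three steps. In Sect.~\ref{sec:l0}, we define the convex
factorization dimension, compute it for functions of~$\ell_0$, and obtain the
optimal duality gaps. In Sect.~\ref{sec:support}, we treat functions of the
support. In Sect.~\ref{sec:ae}, we treat almost everywhere factorizations.
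Appendix~\ref{app:background} states the results from topology and measure theory
that we use, and Appendix~\ref{app:cantor} recalls the construction of a Cantor
function.

\section{Convex factorization dimension of the $\ell_0$ pseudonorm}
\label{sec:l0}

In~\S\ref{sub:background}, we fix notation and define the dimension.
In~\S\ref{sub:spheres}, we relate convex factorizations to mappings into spheres.
In~\S\ref{sub:gaps}, we prove our first main result.

\subsection{Background on functions of the support and one-sided linear conjugacies}
\label{sub:background}

We put $\XX=\RR^d\setminus\{0\}$ and $\ic{j,k}=\{j,\dots,k\}$. We write
$\norm{\cdot}$ for the Euclidean norm, $\Sph^{m-1}$ for the Euclidean unit sphere
of~$\RR^m$, and $\Delta_r$ for the simplex of probability vectors of~$\RR^r$. The
support of~$x$ is $\supp(x)=\{i : x_i\neq0\}$, and $\ell_0(x)=|\supp(x)|$. For
$K\subset\ic{1,d}$, we denote by $\one_K$ its indicator vector and by $\cR_K$ the
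subspace of vectors with support in~$K$. A mapping on~$\XX$ is \emph{constant along
rays} if it takes the same value at $x$ and~$\rho x$ for all $\rho>0$.

Throughout, $F$ is a real-valued function on the nonempty subsets of $\ic{1,d}$,
nondecreasing for inclusion, and
\[
  f=F\circ\supp:\XX\to\RR .
\]
The sublevel sets of~$f$ are traces on~$\XX$ of finite unions of subspaces~$\cR_K$,
hence are closed in~$\XX$. We denote by $N(F)$ the number of values of~$F$. The
\emph{height} $h(F)$ is the largest~$h$ for which there is a chain
\begin{equation}\label{eq:chain}
  \emptyset\neq K_1\subset\dots\subset K_h
  \quad\text{with}\quad F(K_1)<\dots<F(K_h).
\end{equation}
Thus, $F$ is nonconstant if and only if $h(F)\geq2$. When $F(K)=\varphi(|K|)$, we have
$f=\varphi\circ\ell_0$ and $h(F)=N(F)$.

\begin{definition}
The \emph{convex factorization dimension} $\cdim(f)$ is the smallest~$m$ such that
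$f=\cL\circ\theta$ for some continuous mapping $\theta:\XX\to\RR^m$ and some proper
convex lsc function $\cL:\RR^m\to\RR\cup\{+\infty\}$.
\end{definition}

Following~\cite{CDL-hidden}, a mapping $\theta:\XX\to\RR^m$ defines the conjugate
and the biconjugate
\[
  f^\theta(y)=\sup_{x\in\XX}\big(\langle\theta(x),y\rangle-f(x)\big),
  \qquad
  f\bi(x)=\sup_{y\in\RR^m}\big(\langle\theta(x),y\rangle-f^\theta(y)\big).
\]
With $\star$ the Fenchel conjugacy, we have $f\bi=(f^\theta)^\star\circ\theta\leq f$.
The function $(f^\theta)^\star$ is convex and lsc, and it is proper because it is
bounded below by $-f^\theta(0)=\min F$. If $\cL\circ\theta\leq f$ with $\cL$ proper
convex lsc, then $f^\theta\leq\cL^\star$, hence $\cL\leq(f^\theta)^\star$. Therefore,
$f\bi$ is the largest minorant of~$f$ of the form $\cL\circ\theta$, and $\cdim(f)$
is the smallest number of dual variables for which $f\bi=f$ with $\theta$ continuous.

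\subsection{Convex factorizations and mappings into spheres}
\label{sub:spheres}

We first show that, for a mapping into a sphere, the biconjugate depends only on
the fibers. The proof adapts the argument by which Capra-subgradients are obtained
in~\cite{CDL}.

\begin{proposition}\label{pr:fibers}
Let $\theta:\XX\to\Sph^{m-1}$ be continuous and constant along rays. Then
\[
  f\bi(x)=\min\{f(x') : x'\in\XX,\ \theta(x')=\theta(x)\},\qquad\forall x\in\XX .
\]
\end{proposition}

\begin{proof}
Let $v$ be the right-hand side. As $f\bi\leq f$ and $f\bi$ is constant on the fibers
of~$\theta$, we have $f\bi(x)\leq v$. The set
$\theta(\{f<v\})=\theta(\{f<v\}\cap\Sph^{d-1})$ is compact and does not
contain~$\theta(x)$. Hence, there is $\delta>0$ such that
$\langle\theta(x'),\theta(x)\rangle\leq1-\delta$ whenever $f(x')<v$. For
$y=\lambda\theta(x)$ with $\lambda>0$ large, we get
\[
  f^\theta(y)\leq\max\{\lambda-v,\ \lambda(1-\delta)-\min F\}=\lambda-v ,
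\]
so that $f\bi(x)\geq\lambda-f^\theta(y)\geq v$.
\end{proof}

To a mapping $\psi$ with values in~$\RR^n$, we associate
\begin{equation}\label{eq:hat}
  \widehat\psi=\frac{(1,\psi)}{\norm{(1,\psi)}},
\end{equation}
with values in $\Sph^n\subset\RR^{n+1}$. It is a Lipschitz function of~$\psi$ and has
the same fibers. We say that $\psi$ \emph{determines}~$f$ if $\psi(x)=\psi(x')$ implies
$f(x)=f(x')$. By Proposition~\ref{pr:fibers}, if $\psi:\XX\to\RR^n$ is continuous,
is constant along rays and determines~$f$, then $\cdim(f)\leq n+1$.

Conversely, the discontinuities of a convex factorization produce a mapping into a
sphere. No semicontinuity of~$\cL$ is needed here.

\begin{proposition}\label{pr:radial}
Let $T$ be a metric space, $\theta:T\to\RR^m$ be continuous, and $\cL$ be a proper
convex function on~$\RR^m$ such that $g=\cL\circ\theta$ is real-valued. Let $c\in\RR$
be such that the set $\{g<c\}$ is nonempty and $g$ is discontinuous at each of its
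points. Then there is a continuous mapping $\pi:T\to\Sph^{m-1}$ such that
$\pi(t)\neq\pi(t')$ whenever
\[
  g\text{ is discontinuous at }t,\qquad g(t')>g(t)\qquad\text{and}\qquad g(t')\geq c .
\]
\end{proposition}

\begin{proof}
Let $U=\ri\dom\cL$ be the relative interior of the domain of~$\cL$. We use two facts:
$\cL$ is continuous on~$U$, and $[p,u[\,\subset U$ for all $p\in U$ and
$u\in\dom\cL$ \cite[Theorems~10.1 and~6.1]{Rockafellar}. As
$\theta(T)\subset\dom\cL$ and $U$ is open in $\dom\cL$, the first fact gives
\begin{equation}\label{eq:boundary}
  g\text{ is discontinuous at }t\ \Longrightarrow\ \theta(t)\notin U .
\end{equation}
Moving slightly from a point where $\cL<c$ towards a point of~$U$, we find $p\in U$
with $\cL(p)<c$. The mapping~$\theta$ omits~$p$, since $\theta(t)=p$ would give
$g(t)<c$ and contradict~\eqref{eq:boundary}. We can thus define
$\pi=(\theta-p)/\norm{\theta-p}$.

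Let $t,t'$ be as in the statement, and suppose that $\pi(t)=\pi(t')$. Then
$\theta(t)$ and $\theta(t')$ lie on one ray issued from~$p$. By~\eqref{eq:boundary}
and the second fact, $\theta(t)\notin[p,\theta(t')[$. Hence
$\theta(t')\in[p,\theta(t)]$, and convexity gives
$g(t')\leq\max\{\cL(p),g(t)\}<g(t')$, which is absurd.
\end{proof}

\subsection{Exact dimension and optimal duality gaps}
\label{sub:gaps}

The following lower bound applies to approximate factorizations as well as to exact
ones.

\begin{proposition}\label{pr:chain}
Let $r\geq2$, let $\emptyset\neq K_1\subset\dots\subset K_r\subset\ic{1,d}$, and let
$\alpha_1\leq\beta_1<\alpha_2\leq\beta_2<\dots<\alpha_r\leq\beta_r$ be real numbers.
Let $\theta:\XX\to\RR^m$ be continuous and $\cL$ be proper convex, with
$\cL(\theta(x))\in[\alpha_j,\beta_j]$ whenever $\supp(x)=K_j$. Then $m\geq r$.
\end{proposition}

\begin{proof}
For $\lambda\in\Delta_r$, we put $\gamma(\lambda)=\sum_j\lambda_j\one_{K_j}$, and we
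call \emph{level} of~$\lambda$ the largest~$j$ with $\lambda_j>0$. If $\lambda$ has
level~$j$, then $\gamma(\lambda)$ has support~$K_j$, so that the function
$g=\cL\circ\theta\circ\gamma$ satisfies $g(\lambda)\in[\alpha_j,\beta_j]$. The points
of level~$r$ are dense in~$\Delta_r$, hence $g$ is discontinuous at every point of
lower level. Proposition~\ref{pr:radial}, with $c=\alpha_2$, provides a continuous
mapping $\pi:\Delta_r\to\Sph^{m-1}$ that takes distinct values at points of distinct
levels. Two points with disjoint supports have distinct levels. By
Lemma~\ref{le:radon} (Appendix~\ref{app:background}), we conclude that $m\geq r$.
\end{proof}

\begin{theorem}\label{th:l0}
Let $\alpha\leq\beta$ be nondecreasing functions from $\ic{1,d}$ to~$\RR$. Put $k_1=1$,
and let $k_{j+1}$ be the smallest $k\in\ic{1,d}$ with $\alpha(k)>\beta(k_j)$, as long as
there is one. Suppose that the resulting sequence $k_1<\dots<k_r$ has $r\geq2$ terms.
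Then $r$ is the smallest~$m$ for which there are a continuous mapping
$\theta:\XX\to\RR^m$ and a proper convex lsc function~$\cL$ such that
\begin{equation}\label{eq:sandwich}
  \alpha\circ\ell_0\leq\cL\circ\theta\leq\beta\circ\ell_0 .
\end{equation}
In particular, for every nonconstant nondecreasing function
$\varphi:\ic{1,d}\to\RR$,
\[
  \cdim(\varphi\circ\ell_0)=\big|\varphi(\ic{1,d})\big| ,
\]
and $\cdim(\ell_0)=d$ for all $d\geq2$.
\end{theorem}

\begin{proof}
The inequality $m\geq r$ is Proposition~\ref{pr:chain} with $K_j=\ic{1,k_j}$,
$\alpha_j=\alpha(k_j)$ and $\beta_j=\beta(k_j)$.

For the converse, we put $k_{r+1}=d+1$ and $\chi(k)=\beta(k_j)$ for $k_j\leq k<k_{j+1}$.
The function~$\chi$ is nondecreasing, and $\alpha\leq\chi\leq\beta$ by the definition of
the~$k_j$. Let $\norm{x}_{(k)}$ be the top-$k$ norm, that is, the Euclidean norm of
the $k$ entries of~$x$ that are largest in absolute value. As in~\cite{TTG}, we use
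that $\norm{x}_{(k)}=\norm{x}$ if and only if $\ell_0(x)\leq k$. It follows that
\[
  \psi(x)=\frac1{\norm{x}}\big(\norm{x}_{(k_2-1)},\dots,\norm{x}_{(k_r-1)}\big)\in\RR^{r-1}
\]
determines $\chi\circ\ell_0$. By Proposition~\ref{pr:fibers}, $\chi\circ\ell_0$ has a
convex factorization through $\theta=\widehat\psi$, which gives~\eqref{eq:sandwich}
with $m=r$. The last assertions are the case $\alpha=\beta=\varphi$.
\end{proof}

When the sequence has a single term, the constant $\beta(1)$
satisfies~\eqref{eq:sandwich}.

\begin{corollary}\label{co:gaps}
The following statements hold, where $\theta$ ranges over continuous mappings.
\begin{enumerate}
\item[(a)] For every $m\geq1$,
\[
  \min_{\theta:\XX\to\RR^m}\ \sup_{x\in\XX}\big(\ell_0(x)-\ell_0\bi(x)\big)
  =\Big\lceil\frac dm\Big\rceil-1 .
\]
\item[(b)] Let $d\geq3$ and $0<\varepsilon\leq1$. The smallest~$m$ for which some
$\theta:\XX\to\RR^m$ achieves $\ell_0\leq(1+\varepsilon)\,\ell_0\bi$ is the number of
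terms not exceeding~$d$ in the sequence $k_1=1$,
$k_{j+1}=\lfloor(1+\varepsilon)k_j\rfloor+1$. It equals $\lfloor\log_2(d+1)\rfloor$ for
$\varepsilon=1$, and in general
\[
  \Big\lfloor\frac{\log(1+\varepsilon d)}{\log(1+\varepsilon)}\Big\rfloor
  \leq m\leq\frac{\log(1+\varepsilon d)}{\log(1+\varepsilon/2)} .
\]
\item[(c)] Theorem~\ref{th:l0} holds for the rank on the nonzero $p\times q$ matrices,
with $d=\min\{p,q\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\ell_0\bi$ is the largest minorant of $\ell_0$ of the form $\cL\circ\theta$.

(a) For $\delta\geq0$, $\alpha(k)=k-\delta$ and $\beta(k)=k$, we find
$r=\lceil d/(\lfloor\delta\rfloor+1)\rceil$. A gap at most~$\delta$ is attainable if and
only if $r\leq m$, that is, if and only if $\delta\geq\lceil d/m\rceil-1$.

(b) We take $\alpha(k)=k/(1+\varepsilon)$ and $\beta(k)=k$. We have $r\geq2$ since
$k_2\leq3$, and $k_j=2^j-1$ when $\varepsilon=1$. In general, $k_{j+1}$ is at least the
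average of $k_j+1$ and $(1+\varepsilon)k_j$, and at most $(1+\varepsilon)k_j+1$. By
induction, $(1+\varepsilon/2)^j\leq1+\varepsilon k_j\leq(1+\varepsilon)^j$, which gives the
bounds.

(c) The singular value mapping turns the rank into~$\ell_0$, and the diagonal embedding
turns $\ell_0$ into the rank. Both are continuous, so that factorizations transfer in
both directions.
\end{proof}

If $\theta$ is also required to be continuous at the origin, then $\ell_0$ needs exactly
$d+1$ dimensions. Indeed, the proof of Proposition~\ref{pr:chain} then applies with
$K_1=\emptyset$, and $\ell_0(x)=\ell_0\big((1,x)\big)-1$ gives the upper bound. Thus, the
discontinuity of the normalization mapping at the origin saves exactly one dimension.

\section{Convex factorization dimension of functions of the support}
\label{sec:support}

For general~$F$, the number of values can be much larger than the height.
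In~\S\ref{sub:height}, we show that the height gives the dimension within a factor~$2$.
In~\S\ref{sub:planar}, we show that the exact value involves embedding questions.

\subsection{Sharp bounds in terms of the height}
\label{sub:height}

We begin with a description of the dimension in which convexity no longer appears.

\begin{proposition}\label{pr:simplex}
If $F$ is nonconstant, then $\cdim(f)$ is the smallest~$m$ for which some continuous
mapping $\pi:\Delta_d\to\Sph^{m-1}$ determines the restriction of $f$ to~$\Delta_d$.
\end{proposition}

\begin{proof}
Given~$\pi$, we apply Proposition~\ref{pr:fibers} to
$\theta(x)=\pi\big((|x_1|,\dots,|x_d|)/\norm{x}_1\big)$. Conversely, let
$f=\cL\circ\theta$. Points of full support are dense in~$\Delta_d$, so the restriction
of~$f$ is discontinuous wherever it is not maximal. We apply
Proposition~\ref{pr:radial} with $T=\Delta_d$ and $c$ the second smallest value of~$F$.
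\end{proof}

We now introduce the inner mappings that we use for upper bounds. For $x\in\XX$, let
$\mu_x$ be the image of the uniform probability on $]0,1[$ by
$t\mapsto F(\{i:|x_i|>t\norm{x}_\infty\})$. The sets involved are nonempty and, together
with $\ic{1,d}$, form a chain. Hence:
\begin{equation}\label{eq:atoms}
\begin{gathered}
  \text{the largest atom of $\mu_x$ is $f(x)$, and}\\
  \text{$\mu_x$ has at most $h(F)-1$ atoms other than $\max F$.}
\end{gathered}
\end{equation}
If $\supp(x)=\{i_1,\dots,i_k\}$ with $|x_{i_1}|\geq\dots\geq|x_{i_k}|$, then, for every
polynomial~$P$,
\begin{equation}\label{eq:lovasz}
  \norm{x}_\infty\int P\,d\mu_x
  =\sum_{l=1}^{k}P\big(F(\{i_1,\dots,i_l\})\big)\big(|x_{i_l}|-|x_{i_{l+1}}|\big),
\end{equation}
with the convention $x_{i_{k+1}}=0$. This is the Lov\'asz extension of $P\circ F$
evaluated at the absolute values of the entries of~$x$, hence a continuous piecewise
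linear function of~$x$. Therefore, the \emph{moment mapping}
\begin{equation}\label{eq:moments}
  M_n(x)=\Big(\int v\,d\mu_x(v),\dots,\int v^n\,d\mu_x(v)\Big)\in\RR^n
\end{equation}
is locally Lipschitz on~$\XX$ and constant along rays.

Our examples come from simplicial complexes. If $\cK$ is a family of nonempty subsets of
$\ic{1,d}$ that is closed under taking nonempty subsets, we define the nondecreasing
function
\begin{equation}\label{eq:FK}
  F_{\cK}(K)=\sum_{i\in K}2^i\ \text{ if }K\in\cK,
  \qquad F_{\cK}(K)=2^{d+1}\ \text{ otherwise.}
\end{equation}
No member of~$\cK$ shares its value with another set.

\begin{theorem}\label{th:support}
If $F$ is nonconstant, then
\[
  h(F)\leq\cdim(F\circ\supp)\leq\min\{d,\ N(F),\ 2h(F)-1\}.
\]
Moreover, for all $h\geq2$ and $m\in\ic{h,2h-1}$, there is a function~$F$ of height~$h$,
on the nonempty subsets of $\ic{1,m}$, such that $\cdim(F\circ\supp)=m$.
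\end{theorem}

\begin{proof}
We write $h=h(F)$ and $N=N(F)$. The lower bound is Proposition~\ref{pr:chain} for a
chain~\eqref{eq:chain}, with $\alpha_j=\beta_j=F(K_j)$.

The upper bound~$d$, known from~\cite{CDL-support}, is Proposition~\ref{pr:fibers} with
$\theta(x)=x/\norm{x}$. If $v_1<\dots<v_N$ are the values of~$F$, the $N-1$ distances from
$x/\norm{x}$ to the compact sets $\{f\leq v_j\}\cap\Sph^{d-1}$, $j<N$, determine~$f$. This
gives the bound~$N$.

For the bound $2h-1$, we show that $M_{2h-2}$ determines~$f$. Suppose that
$M_{2h-2}(x)=M_{2h-2}(x')$. By~\eqref{eq:atoms}, the signed measure $\mu_x-\mu_{x'}$ is
carried by at most $2(h-1)+1$ points. It annihilates all polynomials of degree at most
$2h-2$, hence it is zero by Lagrange interpolation. Comparing the largest atoms, we get
$f(x)=f(x')$.

Finally, we take $d=m\in\ic{h,2h-1}$ and $F=F_\cK$, where $\cK$ consists of the nonempty
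sets with fewer than $h$ elements. The height is~$h$ because $d\geq h$. Of two disjoint
nonempty subsets of $\ic{1,d}$, at least one belongs to~$\cK$ because $d<2h$, so that their
values differ. By Lemma~\ref{le:radon} and Proposition~\ref{pr:simplex}, we get
$\cdim(f)\geq d$, hence $\cdim(f)=m$.
\end{proof}

\subsection{Dimension four and planar graphs}
\label{sub:planar}

We identify a graph~$G$ on the vertex set $\ic{1,d}$ with the family of its vertices and
edges, so that $F_G$ is defined by~\eqref{eq:FK} and has height at most~$3$. We write
$|G|$ for the set of points of~$\Delta_d$ whose support belongs to~$G$.

\begin{proposition}\label{pr:planar}
Let $d\geq3$. If $G$ is planar, then $\cdim(F_G\circ\supp)\leq4$. Otherwise,
$\cdim(F_G\circ\supp)=5$.
\end{proposition}

\begin{proof}
We write $f=F_G\circ\supp$. If $G$ is planar, an embedding of $|G|$ in the plane extends,
by the Tietze theorem, to a continuous mapping $e:\Delta_d\to\RR^2$. As $f$ is constant
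on $\Delta_d\setminus|G|$, the mapping $\psi=(e,\dist(\cdot,|G|))$ determines $f$
on~$\Delta_d$. We apply Proposition~\ref{pr:simplex} to $\widehat\psi$.

Suppose that $G$ is not planar. We have $\cdim(f)\leq5$ by Theorem~\ref{th:support}. By
Kuratowski's theorem, $G$ contains a subdivision of a graph~$H$ which is either the
complete graph on five vertices or the complete bipartite graph on $3+3$ vertices. Let
$\gamma$ be the corresponding embedding of~$H$ in~$|G|$. We extend~$\gamma$ to the cone
over~$H$, linearly along rays, by sending the apex to the barycenter of~$\Delta_d$.

If $z$ and $z'$ lie in disjoint faces of the cone, then $f(\gamma(z))\neq f(\gamma(z'))$.
Indeed, one of them, say~$z$, lies in~$H$, so that the support of $\gamma(z)$ belongs
to~$G$. The support of $\gamma(z')$ is disjoint from it if $z'$ lies in~$H$, and is
$\ic{1,d}$ otherwise. Now, by Fact~(T2) in Appendix~\ref{app:background}, for every
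continuous $\pi:\Delta_d\to\Sph^3$, the mapping $\pi\circ\gamma$ takes the same value at
two such points. Hence $\pi$ does not determine~$f$, and $\cdim(f)>4$ by
Proposition~\ref{pr:simplex}.
\end{proof}

\section{Almost everywhere convex factorization}
\label{sec:ae}

We now tolerate a duality gap at exceptional vectors. Throughout this section, $F$ is
nonconstant and $h=h(F)$. In~\S\ref{sub:lipschitz}, we treat locally Lipschitz inner
mappings. In~\S\ref{sub:modulus}, we treat weaker moduli of continuity and state our
third main result.

\begin{definition}
Given $\theta:\XX\to\RR^m$, a vector~$x$ is \emph{tight} if $f\bi(x)=f(x)$. The
mapping~$\theta$ is \emph{almost exact} for~$f$ if, for every nonempty
$K\subset\ic{1,d}$, Lebesgue almost every vector of~$\cR_K$ is tight.
\end{definition}

For continuous~$\theta$, this amounts to the existence of a proper convex lsc
function~$\cL$ such that $\cL\circ\theta=f$ almost everywhere on each~$\cR_K$. Indeed,
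lower semicontinuity then gives $\cL\circ\theta\leq f$ everywhere.

\subsection{Locally Lipschitz inner mappings}
\label{sub:lipschitz}

The embedding obstructions of Sect.~\ref{sec:support} disappear.

\begin{proposition}\label{pr:lip-upper}
The locally Lipschitz mapping $\widehat{M}_{h-1}:\XX\to\RR^h$, defined
by~\eqref{eq:moments} and~\eqref{eq:hat}, is almost exact for~$f$.
\end{proposition}

\begin{proof}
Let $x$ have support~$K$ and not be tight. By Proposition~\ref{pr:fibers}, there is $x'$
with $M_{h-1}(x')=M_{h-1}(x)$ and $f(x')<F(K)$. By~\eqref{eq:atoms}, $\mu_{x'}$ has at
most $h-1$ atoms, all smaller than~$F(K)$. Let $P$ be the monic polynomial having these
atoms as simple roots and no other root. Then $\int P\,d\mu_x=\int P\,d\mu_{x'}=0$ and
$P(F(K))>0$. By~\eqref{eq:lovasz}, the differences $|x_{i_l}|-|x_{i_{l+1}}|$,
$l\in\ic{1,|K|}$, satisfy a linear equation whose last coefficient is $P(F(K))\neq0$. Once
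the signs and the order of the entries are fixed, these differences are linear coordinates
on~$\cR_K$. There are finitely many signs, orders and polynomials~$P$. Hence $x$ lies in
one of finitely many hyperplanes of~$\cR_K$.
\end{proof}

By contrast, the obstruction due to the height persists. The proof of
Proposition~\ref{pr:chain} cannot show this, as it produces a single pair of points.

\begin{proposition}\label{pr:lip-lower}
If $\theta:\XX\to\RR^m$ is locally Lipschitz and almost exact for~$f$, then $m\geq h$.
\end{proposition}

\begin{proof}
We write $f\bi=\cL\circ\theta$ with $\cL=(f^\theta)^\star$, and we fix a
chain~\eqref{eq:chain}. The sets $C_j=\{\cL\leq F(K_j)\}$ are nonempty, closed and convex.
For $j<h$, the function $g_j=\dist(\theta(\cdot),C_j)$ is locally Lipschitz, and
\begin{equation}\label{eq:gj}
  g_j=0\ \text{ on }\cR_{K_j}\setminus\{0\},\qquad
  g_j>0\ \text{ almost everywhere on }\cR_{K_{j+1}} .
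\end{equation}

\emph{First step.} We prove by induction on $n\in\ic{1,h-1}$ that there is an affine
mapping~$a$, from a compact box of~$\RR^n$ into $\cR_{K_{n+1}}\setminus\{0\}$, such that the
image of $(g_1,\dots,g_n)\circ a$ has positive measure in~$\RR^n$.

For $n=1$, we take a segment from $\one_{K_1}$ to a nonnegative vector of $\cR_{K_2}$ at
which $g_1>0$.

Suppose that the claim holds for some $n\leq h-2$, and put $G=(g_1,\dots,g_n)$. By Fact~(M2),
$G\circ a$ has an invertible derivative~$D$ at an interior point~$s_0$ of the box. For
$\varepsilon>0$ small, the mappings
\[
  b(s)=a(s_0+\varepsilon D^{-1}s),\qquad
  H(x)=\varepsilon^{-1}\big(G(x)-G(a(s_0))\big)
\]
satisfy $\norm{H(b(s))-s}_\infty\leq1/4$ on the cube $Q=[-1,1]^n$. Hence, for all small
$w\in\cR_{K_{n+2}}$, we have $b(s)+tw\neq0$ and
\begin{equation}\label{eq:near}
  \norm{H(b(s)+tw)-s}_\infty\leq1/2,\qquad\forall(s,t)\in Q\times[0,1].
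\end{equation}
For each~$s$, by~\eqref{eq:gj}, almost every such~$w$ satisfies $g_{n+1}(b(s)+w)>0$. By the
Fubini theorem, we can fix~$w$ so that $B=\{s\in Q:g_{n+1}(b(s)+w)=0\}$ is null. By
Fact~(M1), the set $H(b(B)+w)$ is null too.

Let $v\in[-1/2,1/2]^n$ lie outside this set. The continuous function
\[
  s\mapsto g_{n+1}(b(s)+w)+\norm{H(b(s)+w)-v}
\]
is positive on~$Q$, hence has a minimum $\tau_v>0$. For $\tau\in[0,\tau_v]$, we consider on
$Q\times[0,1]$ the mapping
\[
  (s,t)\mapsto\Big(H(x)-v,\ \ g_{n+1}(x)+t\norm{H(x)-v}-\tau\Big),
  \qquad\text{where }x=b(s)+tw .
\]
By~\eqref{eq:near}, for $i\leq n$, its $i$th component is nonpositive when $s_i=-1$ and
nonnegative when $s_i=1$. Its last component equals $-\tau$ when $t=0$,
by~\eqref{eq:gj}, and is at least $\tau_v-\tau$ when $t=1$. By Fact~(T3), the mapping has a
zero, at which $H(x)=v$ and $g_{n+1}(x)=\tau$.

Thus, the compact image of $(s,t)\mapsto(H,g_{n+1})(b(s)+tw)$ contains
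$\{v\}\times[0,\tau_v]$ for almost every $v\in[-1/2,1/2]^n$. It has positive measure by the
Fubini theorem. Since $H$ is obtained from~$G$ by a translation and a scaling, the affine
mapping $(s,t)\mapsto b(s)+tw$ proves the claim for $n+1$.

\emph{Second step.} The function~$\cL$ takes a value smaller than $F(K_h)$, namely at
$u_1=\theta(\one_{K_1})$. Every interior point of~$C_h$ is a strict convex combination of
$u_1$ and a point of~$C_h$, so that $\cL<F(K_h)$ on the interior of~$C_h$. Therefore,
$\theta$ sends the tight vectors with support~$K_h$ into the boundary $\partial C_h$. By
density, it sends all of $\cR_{K_h}\setminus\{0\}$ into $\partial C_h$.

By the first step with $n=h-1$, the image of $\partial C_h$ under the Lipschitz mapping
$u\mapsto(\dist(u,C_j))_{j<h}$ is not null in~$\RR^{h-1}$. But $\partial C_h$ is null
in~$\RR^m$, being the boundary of a convex set. By Fact~(M1), this excludes $m\leq h-1$.
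\end{proof}

\subsection{Inner mappings with a weaker modulus of continuity}
\label{sub:modulus}

A \emph{non-Lipschitz modulus} is a continuous, concave and nondecreasing function
$\omega:[0,2]\to\RR_+$ with $\omega(0)=0$ and $\omega(t)/t\to+\infty$ as $t\to0$. A mapping
$\theta$ on~$\XX$ is \emph{$\omega$-continuous} if it is constant along rays and
$\norm{\theta(x)-\theta(x')}\leq C\omega(\norm{x-x'})$ on~$\Sph^{d-1}$ for some
constant~$C$. For $\omega(t)=t\log(6/t)$, such a mapping is locally H\"older of every
exponent below~$1$.

\begin{proposition}\label{pr:collapse}
For every non-Lipschitz modulus~$\omega$, there is an $\omega$-continuous mapping
$\theta:\XX\to\RR^3$ that is almost exact for~$f$.
\end{proposition}

\begin{proof}
Let $v_1<\dots<v_N$ be the values of~$F$. We put $S=\Sph^{d-1}$ and
$A_j=\{x\in S:f(x)\leq v_j\}$. We say that $Z\subset S$ is \emph{$j$-negligible} if, for every
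$K$ with $F(K)>v_j$, the set $Z\cap\cR_K$ is null for the surface measure of $S\cap\cR_K$
(the counting measure when $|K|=1$). The compact set $A_j$ is $j$-negligible, as its points
in such a subspace~$\cR_K$ have support strictly smaller than~$K$.

Let $E$ and $\sigma$ be the null set and the Cantor function of Lemma~\ref{le:cantor}
(Appendix~\ref{app:cantor}). The set $\Gamma=\sigma([0,2]\setminus E)$ is countable and does
not contain~$0$. We construct continuous mappings $\psi_j:S\to\RR^2$ and closed sets
$Z_j\subset S$, for $j\in\ic{1,N}$, such that
\begin{enumerate}
\item[(i)] $Z_j$ contains $A_j$ and is $j$-negligible,
\item[(ii)] $P_j=\psi_j(S\setminus Z_j)$ is countable,
\item[(iii)] $\psi_j(S)$ is null in~$\RR^2$.
\end{enumerate}
We start with $\psi_1=0$ and $Z_1=A_1$.

Given $\psi_j$ and $Z_j$ with $j<N$, let $\rho_j=\dist(\cdot,Z_j):S\to[0,2]$. For
$x\notin Z_j$, the set of $\lambda\in\,]0,1]$ with $\lambda\rho_j(x)\in E$ is null. By the
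Fubini theorem and~(i), we can choose $\lambda_j\in\,]0,1]$ so that the closed set
\[
  Z'_j=\{x\in S:\lambda_j\rho_j(x)\in E\}\supset Z_j
\]
is $j$-negligible. By~(ii) and~(iii), the sets $\delta^{-1}(\psi_j(S)-p)$, for $p\in P_j$ and
$\delta\in\Gamma$, have a null union. We choose $u_j\in\RR^2$ outside this union, so that
\begin{equation}\label{eq:avoid}
  (P_j+\Gamma u_j)\cap\psi_j(S)=\emptyset .
\end{equation}
We then set
\[
  \psi_{j+1}=\psi_j+\sigma(\lambda_j\rho_j)\,u_j,\qquad Z_{j+1}=Z'_j\cup A_{j+1}.
\]
Property~(i) holds because a $j$-negligible set is $(j+1)$-negligible. Property~(ii) holds
because $\psi_{j+1}(S\setminus Z'_j)\subset P_j+\Gamma u_j$. Property~(iii) holds because
$\psi_{j+1}(S)$ is contained in the union of $\psi_j(Z_j)$ and of the countably many lines
$p+\RR u_j$, $p\in P_j$.

Let $\psi=\psi_N$. For $i\geq j$, we have $A_j\subset Z_i$, so that $\rho_i$ vanishes on~$A_j$.
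Hence $\psi=\psi_j$ on~$A_j$. Now, let $x\in S\setminus Z'_j$ with $f(x)=v_{j+1}$. Then
$\psi(x)=\psi_{j+1}(x)\in P_j+\Gamma u_j$, and~\eqref{eq:avoid} gives
$\psi(x)\notin\psi_j(A_j)=\psi(A_j)$.

We extend $\psi$ to $\XX$ so that it is constant along rays, and we put $\theta=\widehat\psi$.
By Proposition~\ref{pr:fibers}, every $x$ as above is tight, and so is every $x$ with
$f(x)=v_1$. As each $Z'_j$ is $j$-negligible, $\theta$ is almost exact. Finally,
$\psi=\sum_{j<N}\sigma(\lambda_j\rho_j)u_j$ on~$S$, where each $\lambda_j\rho_j$ is
$1$-Lipschitz. Hence $\theta$ is $\omega$-continuous by Lemma~\ref{le:cantor}.
\end{proof}

\begin{theorem}\label{th:ae}
Let $F$ be nonconstant, with height~$h$. The smallest~$m$ for which some mapping
$\theta:\XX\to\RR^m$ is almost exact for $F\circ\supp$ is
\begin{enumerate}
\item[(a)] $m=h$ among locally Lipschitz mappings,
\item[(b)] $m=\min\{h,3\}$ among continuous mappings, and also among $\omega$-continuous
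mappings for any given non-Lipschitz modulus~$\omega$.
\end{enumerate}
For the $\ell_0$ pseudonorm with $d\geq3$, these two dimensions are $d$ and~$3$.
\end{theorem}

\begin{proof}
Item~(a) is Propositions~\ref{pr:lip-upper} and~\ref{pr:lip-lower}. The mapping of
Proposition~\ref{pr:lip-upper} is $\omega$-continuous, since $\omega(t)\geq t\,\omega(2)/2$.
With Proposition~\ref{pr:collapse}, this gives the upper bound in~(b).

For the lower bound, let $\theta:\XX\to\RR^m$ be continuous and almost exact, and let $g=f\bi$.
Tight vectors of full support are dense, so that $g$ is discontinuous wherever $g<\max F$. We
apply Proposition~\ref{pr:radial}, with $T=\XX$ and $c$ the second smallest value of~$F$. As
$g\leq f$, we obtain a continuous mapping $\pi:\XX\to\Sph^{m-1}$ such that
\begin{equation}\label{eq:separate}
  x'\text{ is tight and }f(x)<f(x')\ \Longrightarrow\ \pi(x)\neq\pi(x').
\end{equation}
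We fix a chain~\eqref{eq:chain}, and we let $W$ be the convex set of nonzero nonnegative vectors
of~$\cR_{K_2}$. It contains $\one_{K_1}$ and a tight vector with support~$K_2$. Hence $\pi(W)$ is
connected and is not a singleton, which forces $m\geq2$.

Suppose that $h\geq3$ and $m=2$. Then $\pi(W)$ contains an open arc of the circle. The preimage
of this arc is open and meets $W\subset\cR_{K_3}$, hence contains a tight vector~$x'$ with
support~$K_3$. Thus $\pi(x')\in\pi(W)$, which contradicts~\eqref{eq:separate}.
\end{proof}

Table~\ref{tab:examples} illustrates the three theorems.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
set function $F(K)$ & exact, & almost exact, & almost exact,\\
 & continuous & locally Lipschitz & $\omega$-continuous\\
\hline\hline
$|K|$, with $d\geq3$ & $d$ & $d$ & $3$\\
\hline
$\min\{|K|,k\}$, with $3\leq k\leq d$ & $k$ & $k$ & $3$\\
\hline
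rank in a loopless matroid of rank $r\geq3$ & $r$ & $r$ & $3$\\
\hline
$F_\cK$, $\cK=\{K : 0<|K|<h\}$, $d=2h-1\geq5$ & $2h-1$ & $h$ & $3$\\
\hline
$F_G$, with $G$ nonplanar & $5$ & $3$ & $3$\\
\hline
\end{tabular}
\caption{Smallest dimension of a convex factorization of $F\circ\supp$, according to the
requirements on the inner mapping.\label{tab:examples}}
\end{table}

\section{Conclusion}

We have determined how many dual variables the hidden convexity of the $\ell_0$ pseudonorm
requires. No continuous inner mapping improves on the dimension of the normalization mapping
of~\cite{CDL}, and no locally Lipschitz one does so even almost everywhere. The dimension can be
reduced by accepting a duality gap, and ratios of top-$k$ norms then achieve the best possible
trade-off. The collapse to three dimensions beyond the Lipschitz class marks the limit of the
lower bound; as it relies on singular functions, we do not propose it as a numerical method.

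For general functions of the support, the almost everywhere dimensions are given by the height.
For the exact dimension, we have sharp bounds and a topological description, but no closed
formula. By Proposition~\ref{pr:planar}, any such formula would contain a planarity criterion.

\appendix

\section{Background on topology and on Lipschitz mappings}
\label{app:background}

We use the following known facts.
\begin{enumerate}
\item[(T1)] \emph{Borsuk--Ulam theorem} \cite[\S2.1 and \S5.3]{Matousek}. If $\nu$ is a continuous
involution of $\Sph^n$ without fixed point, and if $\Phi:\Sph^n\to\RR^m$ is continuous with
$m\leq n$ and $\Phi\circ\nu=-\Phi$, then $\Phi$ has a zero.

\item[(T2)] Let $H$ be one of the two Kuratowski graphs. Every continuous mapping~$\pi$ from the
cone over~$H$ to~$\Sph^3$ takes the same value at two points of disjoint faces.

Indeed, the deleted join of a complex consists of the formal combinations $tz\oplus(1-t)z'$ of
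points of disjoint faces, and exchanging the two terms is an involution without fixed point. The
deleted join of~$H$ is a $3$-sphere, and that of the cone is its suspension, a $4$-sphere
\cite[\S5.5 and \S5.6]{Matousek}. By~(T1), $t\pi(z)-(1-t)\pi(z')$ vanishes somewhere. Taking norms,
we get $t=1/2$, hence $\pi(z)=\pi(z')$.

\item[(T3)] \emph{Poincar\'e--Miranda theorem} \cite{Kulpa}. A continuous mapping from
$\prod_{i=1}^n[a_i,b_i]$ to~$\RR^n$ has a zero if, for each~$i$, its $i$th component is nonpositive
on the face $s_i=a_i$ and nonnegative on the face $s_i=b_i$.

\item[(M1)] For $m\leq n$, a Lipschitz mapping from a subset of $\RR^m$ to~$\RR^n$ sends Lebesgue null
sets to Lebesgue null sets \cite[Chapter~2]{EG}.

\item[(M2)] If a Lipschitz mapping from a box of $\RR^n$ to~$\RR^n$ has an image of positive measure,
then it has an invertible derivative at some interior point. This follows from the Rademacher
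theorem and the area formula \cite[Chapter~3]{EG}.
\end{enumerate}

The next lemma is the form of the topological Radon theorem~\cite{BB} that we need, with its usual
proof.

\begin{lemma}\label{le:radon}
If $\pi:\Delta_r\to\Sph^{m-1}$ is continuous and $m<r$, then $\pi$ takes the same value at two points
with disjoint supports.
\end{lemma}

\begin{proof}
We extend $\pi$ continuously to $\RR_+^r$ by $\Pi(0)=0$ and $\Pi(z)=\norm{z}_1\pi(z/\norm{z}_1)$, so
that $\norm{\Pi(z)}=\norm{z}_1$. Let $z^+$ and $z^-$ be the positive and negative parts of~$z$. The
mapping $z\mapsto\Pi(z^+)-\Pi(z^-)$ is odd on~$\Sph^{r-1}$, hence has a zero~$z$ by~(T1). Then
$\norm{z^+}_1=\norm{z^-}_1>0$, and the points $z^+/\norm{z^+}_1$ and $z^-/\norm{z^-}_1$ are as required.
\end{proof}

\section{A Cantor function with a prescribed modulus of continuity}
\label{app:cantor}

The following construction is classical.

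\begin{lemma}\label{le:cantor}
For every non-Lipschitz modulus~$\omega$, there are a compact null set $E\subset[0,1]$ containing~$0$ and
a function $\sigma:[0,2]\to[0,1]$ that vanishes only at~$0$, takes countably many values outside~$E$, and
satisfies $|\sigma(t)-\sigma(t')|\leq6\,\omega(|t-t'|)/\omega(1)$.
\end{lemma}

\begin{proof}
By concavity, $\omega(t/2)\geq\omega(t)/2$. Starting from $l_0=1$, we can thus choose
$l_{n+1}\in\,]0,l_n/2]$ with $\omega(l_{n+1})=\omega(l_n)/2$. Starting from $[0,1]$, we replace each interval
of length~$l_n$ by its two end subintervals of length~$l_{n+1}$, and we let $E$ be the intersection of all
generations. It is null, because $2^nl_n=\omega(1)\,l_n/\omega(l_n)\to0$.

Let $\sigma$ be the distribution function of the nonatomic probability on~$E$ that gives mass $2^{-n}$ to each
interval of generation~$n$. It vanishes only at~$0$, and it is constant on each component of
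$[0,2]\setminus E$. An interval of length $t\in\,]l_{n+1},l_n]$ meets at most three intervals of
generation~$n$, hence has mass at most
\[
  3\cdot2^{-n}=6\,\omega(l_{n+1})/\omega(1)\leq6\,\omega(t)/\omega(1).
\]
For $t>1$, the bound holds because the total mass is~$1$.
\end{proof}

\end{document}
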